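# Improving on the Empirical Measure in Wasserstein Distance: A Threshold at Dimension Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ independent samples from an unknown distribution on $[0,1]^d$, and ask whether any estimator has a smaller worst-case $1$-Wasserstein error than the empirical measure. We show that the empirical measure is asymptotically minimax, with the exact constant, if and only if $d\le 2$. The positive half follows from a finite-sample inequality that holds on every compact metric space. It also identifies the minimax rate in the plane as $\sqrt{\log n/n}$. For every $d\ge3$, we prove that the worst-case error can be lowered by a constant factor without any smoothness assumption. When distances are measured in the sup norm, the saving in sample size is exponential in $d$.

## 1. INTRODUCTION

A generative model is trained on samples $X_1,\dots,X_n$ from a distribution $\mu$, and is often judged by the Wasserstein distance $W_1$ between its output law and $\mu$. The crudest such model replays its training data, so that its output law is the empirical measure $\mu_n=\frac1n\sum_i\delta_{X_i}$. We compare the worst-case risk of this model with the minimax risk:

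$$E_n=\sup_\mu \mathbb E\,W_1(\mu_n,\mu),\qquad M_n=\inf_{\hat\mu}\sup_\mu \mathbb E\,W_1(\hat\mu,\mu).$$

Here $\mu$ ranges over all probability measures on $[0,1]^d$, and $\hat\mu$ over all estimators. The two risks are known to have the same order when $d\ne2$. This suggests that memorization cannot be improved upon unless $\mu$ is smooth.

However, matching orders leave a good deal undecided. For $d\ge 3$ the error decays like $n^{-1/d}$, so a factor $\lambda$ in the error is a factor $\lambda^d$ in the sample size. For the Kolmogorov–Smirnov distance, Dvoretzky, Kiefer and Wolfowitz [7] and Kiefer and Wolfowitz [14] proved that the empirical measure loses no constant at all, in any dimension. For $W_1$, this leaves two questions.

1. Is the empirical measure *asymptotically minimax*, that is, does $M_n/E_n\to1$?
2. What is the order of $M_n$ when $d=2$?

Earlier work shows that $E_n$ has order $n^{-1/2}$ for $d=1$, order $\sqrt{\log n/n}$ for $d=2$, and order $n^{-1/d}$ for $d\ge3$ [1, 4, 6, 9, 23]. Explicit constants in the upper bounds are given in [8], and limiting constants for a fixed $\mu$ are studied in [3, 5]. The minimax lower bounds in [19, 21] have unspecified constants, and in the plane they contain no logarithm. The effect of smoothing $\mu_n$ for a fixed target on a manifold is studied in [16] for $W_2$.

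Exact minimax constants are known for finite alphabets under $\ell_1$ loss [10], and for losses under which the empirical process has a Gaussian limit [18]. The case $d=1$ is of the latter kind and is essentially classical. For $d\ge2$ there is no such limit, and to our knowledge neither question has been answered.

In this article, we answer both. Section 2 shows that $M_n/E_n\to1$ for $d\le2$, which also gives the planar rate. Section 3 shows that $\limsup M_n/E_n<1$ for every $d\ge3$. The threshold is the same as in Stein's phenomenon [22], although the mechanism is different. Section 4 lists what remains open, and Appendix A contains the proofs.

## 2. ON THE OPTIMALITY OF THE EMPIRICAL MEASURE IN LOW DIMENSION

For a finite signed measure $\xi$ with bounded support on a metric space with base point $o$, write

$$\|\xi\|=\sup\Big\{\int f\,d\xi:\ f\text{ is 1-Lipschitz},\ f(o)=0\Big\}.$$

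By Kantorovich duality, $W_1(\mu,\nu)=\|\mu-\nu\|$ for measures of equal mass. In $\mathbb R^d$ we take $o=0$ and use the Euclidean norm unless stated otherwise. Balls $B(x,r)$ are open, $B_r=B(0,r)$, and $|B_r|$ denotes volume. The total mass of a measure $\Lambda$ is $|\Lambda|$.

### 2.1. A FINITE-SAMPLE COMPARISON

The definitions of $E_n$ and $M_n$ make sense on any compact metric space. Let $e_k$ be the smallest radius for which $k$ closed balls cover the space.

**Theorem 1.** *There is a universal constant $C$ such that, on every compact metric space and for all $1\le k\le n$,*

$$M_n\ \ge\ \big(1-C(k/n)^{1/4}\big)E_n-2e_k .$$

Informally, the empirical measure cannot be improved when most of its error arises at scales where each cell holds many samples.

The proof, in Appendix A.1, reduces to finitely supported laws, approximates by a Gaussian, and uses its symmetry as in Anderson's lemma. This scheme goes back to [7, 18], and is applied to reweighted distribution functions in [17]. Here the support size must be allowed to be nearly $n$. We therefore bound every approximation error by a multiple of the worst-case Gaussian risk, which never has to be evaluated.

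### 2.2. THE LINE AND THE PLANE

**Corollary 1.** *On $[0,1]^d$ with $d\le2$, we have $M_n/E_n\to1$. For $d=2$,*

$$M_n/E_n=1-O\big((\log n)^{-1/6}\big)\qquad\text{and}\qquad M_n\asymp\sqrt{\log n/n}.$$

Thus no estimator avoids the logarithm in the matching theorem of Ajtai, Komlós and Tusnády [1].

## 3. ON THE SUBOPTIMALITY OF THE EMPIRICAL MEASURE IN HIGHER DIMENSION

Throughout this section $d\ge3$ and $\alpha=1-1/d$, and constants may depend on $d$. The main difficulty is that the worst-case distributions are unknown. They may depend on $n$, and may have atoms of mass comparable to $1/n$, where smoothing can increase the error. Section 3.1 gives the information we need about them, and Section 3.2 states the main theorem.

### 3.1. THE STRUCTURE OF WORST-CASE DISTRIBUTIONS

For a finite measure $\Lambda$, let $P_\Lambda$ be a Poisson process with intensity $\Lambda$, and define

$$\mathcal C(\Lambda)=\mathbb E\|P_\Lambda-\Lambda\|,\qquad I^R_\Lambda(x)=\int_0^R\frac{dr}{\sqrt{1+\Lambda(B(x,r))}}.$$

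The first result is a local form of the chaining bound of [6]. It says that mass added in an already crowded place adds little to the risk.

**Lemma 1.** *If $\Lambda$ and $\nu$ are finite measures on a set of diameter at most $D$ that contains $0$, then*

$$\mathcal C(\Lambda+\nu)\le \mathcal C(\Lambda)+36\int I^D_\Lambda\,d\nu .$$

**Proposition 1.** *The limit $A=\lim_n n^{1/d}E_n$ exists, and $0<A<\infty$.*

Together these show that a nearly worst-case distribution puts almost no mass in crowded places. To state this, we rescale so that there is one sample per unit volume on average.

**Corollary 2.** *There are $\kappa>0$, $C<\infty$ and $\varepsilon_n\to0$ such that, for every measure $\Lambda$ of mass $n$ on $[0,n^{1/d}]^d$ and every $R\ge1$,*

$$\frac1n\,\Lambda\{x: I^R_\Lambda(x)<\kappa\}\ \le\ C\Big(A+\varepsilon_n-\frac{\mathcal C(\Lambda)}n+R^{1-d/2}\Big).$$

### 3.2. FAILURE OF ASYMPTOTIC MINIMAXITY

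**Theorem 2.** *On $[0,1]^d$ with the Euclidean norm and $d\ge3$,*

$$\limsup_{n\to\infty} M_n/E_n<1 .$$

We outline the proof, which is in Appendix A.4. Suppose that we spread a little of the mass of a sample point over a tiny sphere. To first order, this lowers the transport cost if the point ships mass in two different directions. It can raise the cost only if the point sits on an atom of the true law that is at least as heavy as the sample there.

By Corollary 2, a very heavy atom of a worst-case law must be surrounded by a large and nearly empty region, which the data reveal. We may therefore spread large clusters whose surroundings look well populated. It remains to show that such clusters ship mass in several directions, and to treat laws without atoms. We do both in a stationary local limit, in the spirit of [2, 12].

Theorem 2 gives no value for the gap. In the sup norm, an elementary argument shows that the gap is large.

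**Proposition 2.** *On $[0,1]^d$ with the sup norm and $d\ge3$,*

$$\liminf_n n^{1/d}E_n\ge\Big(1-\frac1d\Big)d^{-1/d},\qquad \limsup_n n^{1/d}M_n\le\Big(\frac12+\frac7d\Big)d^{2/d}.$$

To reach a given small worst-case error in this norm, the empirical measure thus needs at least $c\,2^d/d^3$ times as many samples as the best estimator, where $c>0$ is universal.

## 4. CONCLUSION AND FUTURE WORK

We have shown that the empirical measure is asymptotically minimax for $W_1$ on the Euclidean cube exactly when $d\le2$. The following questions remain.

(a) The proof of Theorem 2 is by contradiction. It yields neither an explicit better estimator nor a bound on the Euclidean gap.

(b) The constant $A$ and the distributions that attain it are unknown.

(c) Our proofs use the fact that $W_1$ comes from a norm, and do not cover $W_p$ for $p>1$.

## APPENDIX A. PROOFS

### A.1. MINIMAXITY IN LOW DIMENSION: PROOF OF THEOREM 1

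We use the following result of Rio [20]. A sum of $m$ i.i.d. copies of a centered variable $X$ with variance $\sigma^2$ is within $W_2$-distance $C(\mathbb EX^4)^{1/2}/\sigma$ of $\mathcal N(0,m\sigma^2)$, where $C$ is universal.

It follows that a Poisson$(b)$ or Gamma$(b,1)$ variable $Y$ can be coupled with a standard normal $g$ so that

$$\mathbb E\big(Y-b-\sqrt b\,g\big)^2\le C. \tag{1}$$

Indeed, for $b\le1$ any coupling works, and for $b>1$ we split $Y$ into $\lceil b\rceil$ i.i.d. summands.

*Proof of Theorem 1.* Let $x_1,\dots,x_k$ be the centers of an optimal covering, and write $\delta_i=\delta_{x_i}$. We identify laws on this net with probability vectors. With $g_i$ independent standard normals, put

$$G(\nu)=\mathbb E\Big\|\sum_i\sqrt{\nu_i}\,g_i(\delta_i-\nu)\Big\|,\qquad G^*=G(\nu^*)=\max_\nu G(\nu).$$

**Step 1: estimates in terms of $G^*$.** Let $D$ be the diameter of the net. The uniform law on two farthest points gives $G^*\ge D/\sqrt{2\pi}$.

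For a unit vector $s$, replacing $\nu$ by $(s_i^2)_i$ changes $\sum_i s_ig_i(\delta_i-\nu)$ by a standard normal multiple of a measure of norm at most $D$. Hence, for all $s\in\mathbb R^k$ and all $\nu$,

$$\mathbb E\Big\|\sum_i s_ig_i(\delta_i-\nu)\Big\|\le CG^*|s|. \tag{2}$$

For independent centered random vectors $V_j$, symmetrization and Jensen's inequality give $\mathbb E\|\sum V_j\|\le\sqrt{2\pi}\,\mathbb E\|\sum g_jV_j\|$. Combining this with (2), we obtain

$$\mathbb E\Big\|\sum_iY_i(\delta_i-\nu)\Big\|\le CG^*\Big(\sum_i\mathbb EY_i^2\Big)^{1/2},\qquad \mathbb E\Big\|\sum_{j\le m}(\delta_{X_j}-\nu)\Big\|\le CG^*\sqrt m \tag{3}$$

for independent centered real $Y_i$ and for i.i.d. $X_j\sim\nu$. Finally, $\|\nu-\nu'\|\le D|\sqrt\nu-\sqrt{\nu'}|$, so (2) also gives

$$|G(\nu)-G(\nu')|\le CG^*|\sqrt\nu-\sqrt{\nu'}|. \tag{4}$$

**Step 2: an upper bound on $E_n$.** Rounding $\mu$ and the sample to the net changes the error by at most $2e_k$. Let $\nu$ be the rounded law, and replace the sample size by $n'\sim\mathrm{Poisson}(n)$. By (3), this changes the expected norm of $\sum_j(\delta_{X_j}-\nu)$ by at most

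$$CG^*\,\mathbb E|n'-n|^{1/2}\le CG^*n^{1/4}.$$

The new sum equals $\sum_i(Y_i-n\nu_i)(\delta_i-\nu)$ with independent $Y_i\sim\mathrm{Poisson}(n\nu_i)$. Apply (1) independently in each coordinate, and apply (3) to the coupling errors. This gives

$$E_n\le2e_k+\frac{G^*}{\sqrt n}\Big(1+C\sqrt{k/n}+Cn^{-1/4}\Big). \tag{5}$$

**Step 3: a lower bound on $M_n$.** Give $\mu$ the Dirichlet prior with parameter $t\nu^*$ on the support of $\nu^*$, where $t=k^{1/3}n^{2/3}$. The posterior is Dirichlet with parameter $b\bar\mu$, where $b=n+t$ and $\bar\mu$ is the posterior mean.

Condition on the data. We may write $\mu_i=Y_i/S$, where the $Y_i\sim\mathrm{Gamma}(b\bar\mu_i,1)$ are independent, and $S=\sum_i Y_i$ is independent of $\mu$. Then

$$S(\mu-\bar\mu)=\sum_i(Y_i-b\bar\mu_i)(\delta_i-\bar\mu).$$

By independence and (3), $\mathbb E\|\mu-\bar\mu\|\le CG^*/\sqrt b$. Hence $\mathbb E\|(S-b)(\mu-\bar\mu)\|\le CG^*$. By (1) and (3), there is therefore a coupling with $Z=\sum_i\sqrt{b\bar\mu_i}\,g_i(\delta_i-\bar\mu)$ such that

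$$\mathbb E\|b(\mu-\bar\mu)-Z\|\le CG^*\sqrt k .$$

Since $Z$ is symmetric, $\mathbb E\|Z-\zeta\|\ge\mathbb E\|Z\|=\sqrt b\,G(\bar\mu)$ for every fixed $\zeta$. The posterior risk of any estimator is thus at least $G(\bar\mu)/\sqrt b-CG^*\sqrt k/b$.

Now average over the data. The mean of $\bar\mu$ is $\nu^*$, and conditional expectation reduces variance, so

$$\mathbb E|\sqrt{\bar\mu}-\sqrt{\nu^*}|^2\le\sum_{i:\,\nu_i^*>0}\frac{\mathrm{Var}(\mu_i)}{\nu_i^*}\le\frac kt .$$

Using (4), we conclude that

$$M_n\ge\frac{G^*}{\sqrt n}\Big(1-\frac tn-C\sqrt{k/t}\Big)\ge\frac{G^*}{\sqrt n}\Big(1-C(k/n)^{1/3}\Big).$$

Comparison with (5) proves the theorem. ∎

*Proof of Corollary 1.* Clearly $M_n\le E_n$. For $d=1$, a two-point law gives $E_n\ge cn^{-1/2}$, and $e_k\le1/k$. Take $k=\lfloor n^{3/4}\rfloor$ in Theorem 1.

For $d=2$, the expected $W_1$-distance between two independent empirical measures is at least $c\sqrt{\log n/n}$ for the uniform law [1]. It is at most $C\sqrt{\log n/n}$ for every law on the square [4, 23]. The one-sample risk lies between one half of this quantity and the quantity itself, so $E_n\asymp\sqrt{\log n/n}$. Since $e_k\le Ck^{-1/2}$, the choice $k=\lfloor n(\log n)^{-2/3}\rfloor$ gives the claim. ∎

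### A.2. THE COST OF ADDITIONAL MASS: PROOF OF LEMMA 1

Fix a signed measure $\zeta$, and put

$$F(\eta)=\|\eta+\zeta\|,\qquad \Delta_yF(\eta)=F(\eta+\delta_y)-F(\eta).$$

The map $y\mapsto\Delta_yF(\eta)$ is 1-Lipschitz and vanishes at $0$. Let $\Gamma(y,z)=\mathbb E\,\Delta_y\Delta_zF(P_\Lambda)$, and extend $\Gamma$ to a symmetric bilinear form on measures. For probability measures $\sigma,\sigma',\beta$ we have

$$|\Gamma(\sigma-\sigma',\beta)|\le2W_1(\sigma,\sigma').$$

A better bound holds when $\beta=\Lambda(\cdot\mid B)$ and $m=\Lambda(B)$ is large. The Mecke formula [15] gives $\mathbb E\int_BH(P_\Lambda+\delta_z)\Lambda(dz)=\mathbb E[P_\Lambda(B)H(P_\Lambda)]$ for bounded $H$. Therefore

$$|\Gamma(\sigma-\sigma',\beta)|=\Big|\mathbb E\Big[\Big(\frac{P_\Lambda(B)}m-1\Big)\int\Delta_yF(P_\Lambda)\,(\sigma-\sigma')(dy)\Big]\Big|\le\frac{W_1(\sigma,\sigma')}{\sqrt m}.$$

Fix $x$ in the given set. For $j\ge0$ let $r_j=2^{-j}D$ and $m_j=\Lambda(B(x,r_j))$. Put $\beta_j=\Lambda(\cdot\mid B(x,r_j))$ if $m_j\ge1$, and $\beta_j=\delta_x$ otherwise. In both cases,

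$$|\Gamma(\sigma-\sigma',\beta_j)|\le\frac{3W_1(\sigma,\sigma')}{\sqrt{1+m_j}}.$$

Set $\beta_{-1}=\delta_0$, so that $\Gamma(\cdot,\beta_{-1})=0$. We have $W_1(\beta_j,\beta_{j-1})\le3r_j$, the $m_j$ are nonincreasing, and $\beta_j\to\delta_x$. Telescoping gives

$$\Gamma(x,x)=\sum_{j\ge0}\Gamma(\beta_j-\beta_{j-1},\,\beta_j+\beta_{j-1})\le18\sum_{j\ge0}\frac{r_j}{\sqrt{1+m_j}}\le36\,I^D_\Lambda(x).$$

Apply this with $\zeta=\zeta'-\Lambda-\delta_x$. For an independent uniform sign $\epsilon$ and any signed measure $\zeta'$, it says that

$$\mathbb E\|P_\Lambda-\Lambda+\zeta'+\epsilon\delta_x\|-\mathbb E\|P_\Lambda-\Lambda+\zeta'\|\le18\,I^D_\Lambda(x). \tag{6}$$

By Jensen's inequality, $\mathcal C(\Lambda+\nu)\le\mathbb E\|P_\Lambda-\Lambda+P_\nu-P'_\nu\|$, where the three processes are independent. The difference $P_\nu-P_\nu'$ consists of the points of a Poisson process of intensity $2\nu$, carrying independent uniform signs. Add these points one at a time and use (6) for each. ∎

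### A.3. WORST-CASE DISTRIBUTIONS: PROOFS OF PROPOSITION 1, COROLLARY 2 AND PROPOSITION 2

We first record the standard multiscale bound [6, 9]. Divide $[0,1]^d$ into $m^d$ equal cells, and group them into blocks with at most $2^j$ cells per side. Let $\xi$ be a random signed measure carried by one fixed point in each cell. Suppose that at every level $j$, the sum of $\mathbb E\,\xi(Q)^2$ over the blocks $Q$ is at most $t$.

Move the net mass of each block to a fixed point of its parent, and finally to $0$. By the Cauchy–Schwarz inequality,

$$\mathbb E\|\xi\|\le \mathrm{diam}([0,1]^d)\,\sqrt t\sum_{j\ge0:\,2^j<2m}\frac{2^{j+1}}m\Big\lceil\frac m{2^j}\Big\rceil^{d/2}. \tag{7}$$

For $d\ge3$ the sum is at most $Cm^{d/2-1}$. As $m\to\infty$, it is asymptotic to $2m^{d/2-1}/(1-2^{1-d/2})$, which is less than $7m^{d/2-1}$.

*Proof of Proposition 1.* We use subadditivity as in [3, 5], but must allow the cells to have unequal masses.

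Let $a(t)$ be the supremum of $\mathcal C(\Lambda)$ over measures of mass $t$ on $[0,1]^d$. It is nondecreasing by Jensen's inequality. Changing the sample size from $n$ to Poisson$(n)$ shows that

$$\big|\mathcal C(n\mu)-n\,\mathbb EW_1(\mu_n,\mu)\big|\le\sqrt{dn}=o(n^\alpha). \tag{8}$$

It therefore suffices to show that $a(t)/t^\alpha$ has a positive finite limit.

Move the net mass of $P_\Lambda-\Lambda$ in each cell $Q$ to the lowest corner of $Q$. By scaling and (7),

$$\mathcal C(\Lambda)\le\frac1m\sum_Qa(\Lambda(Q))+Cm^{d/2-1}|\Lambda|^{1/2}. \tag{9}$$

Use the trivial bound $a(t)\le2\sqrt d\,t$ in (9), with $m=\lceil |\Lambda|^{1/d}\rceil$. This shows that $A:=\limsup_{t\to\infty} a(t)/t^\alpha$ is finite. It is positive because, by a volume bound, the uniform law is at distance at least $cn^{-1/d}$ from every law on $n$ points.

Suppose that $a(t_j)\le(A-\gamma)t_j^\alpha$ for some $0<\gamma<A$ and some $t_j\to\infty$. By monotonicity, there is $s\in(0,1)$ such that

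$$a(ut_j)\le(A-\gamma/2)u^\alpha t_j^\alpha\qquad\text{for }u\in[s,1].$$

Let $\ell$ be the tangent line to $Au^\alpha$ at $u_0=(1+s)/2$. By strict concavity, there is $0<\eta\le\gamma s^\alpha/2$ with $\ell(u)-Au^\alpha\ge2\eta(1+u)$ for all $u\ge0$ outside $(s,1)$. For large $j$, the definition of $A$ gives $a(ut_j)\le t_j^\alpha(Au^\alpha+\eta(1+u))$ for all $u\ge0$. Combining these bounds,

$$a(ut_j)\le t_j^\alpha(\ell(u)-\eta)\qquad\text{for all }u\ge0 .$$

The right side is affine in $u$, so (9) yields

$$a(m^du_0t_j)\le m^{d-1}\big[t_j^\alpha(Au_0^\alpha-\eta)+C\sqrt{t_j}\big].$$

Since $\alpha>1/2$, we can fix $j$ with $C\sqrt{t_j}\le\eta t_j^\alpha/2$. Let $m\to\infty$, and use monotonicity between consecutive values of $m$. We get $A\le A-\eta/2$, a contradiction. ∎

*Proof of Corollary 2.* Put $D=\sqrt d\,n^{1/d}$, $\kappa=A\alpha/204$, $H=\{I_\Lambda^D\le2\kappa\}$ and $\nu=\frac12\Lambda|_H$. Since $\Lambda-\nu\ge\Lambda/2$, we have $I^D_{\Lambda-\nu}\le\sqrt2\,I^D_\Lambda$.

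Use Lemma 1, the limit just proved, and $(1-u)^\alpha\le1-\alpha u$. They give

$$\mathcal C(\Lambda)\le n^{1/d}a(n-|\nu|)+102\kappa|\nu|\le n(A+\varepsilon_n)-\tfrac12A\alpha|\nu| .$$

This bounds $\Lambda(H)=2|\nu|$ as required.

For $r\le D$, partition the cube into at most $Cnr^{-d}$ cells $Q$ of diameter less than $r$. Then

$$\int\frac{\Lambda(dx)}{\sqrt{1+\Lambda(B(x,r))}}\le\sum_Q\sqrt{\Lambda(Q)}\le Cnr^{-d/2}.$$

Hence $\int(I^D_\Lambda-I^R_\Lambda)_+\,d\Lambda\le CnR^{1-d/2}$. A point with $I^R_\Lambda<\kappa$ either lies in $H$ or satisfies $I^D_\Lambda-I^R_\Lambda>\kappa$. Markov's inequality finishes the proof. ∎

*Proof of Proposition 2.* Let $\mu$ be uniform on the centers of the $m^d$ cells, where $m=\lceil(dn)^{1/d}\rceil$. The atoms missed by the sample have total mass at least $1-1/d$. Each is at distance at least $1/m$ from the sample. Thus $E_n\ge(1-1/d)/m$.

For the upper bound, take $m=\lfloor(n/d^2)^{1/d}\rfloor$ and move each observation to the center of its cell. Rounding $\mu$ in the same way costs at most $1/(2m)$. Apply (7) with $t=1/n$ to the difference of the rounded measures. For large $n$, the remaining error is at most $7m^{d/2-1}/\sqrt n\le7/(dm)$. ∎

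### A.4. THE EMPIRICAL MEASURE CAN BE IMPROVED: PROOF OF THEOREM 2

Assume, for a contradiction, that $n^{1/d}M_n\to A$ along a subsequence. We first construct a stationary limit of the estimation problem. We then show that its properties are inconsistent.

Write $T_xN$ for the measure $N$ translated by $-x$. Translations act on functions modulo additive constants.

**Lemma 2.** *Under this assumption, there is a stationary random tuple $(\Lambda,N,\pi,f,\varphi)$ with the properties below. Here $\Lambda$ and $N$ are locally finite measures on $\mathbb R^d$, the measure $\pi(dx,dy)$ has marginals $N$ and $\Lambda$, and $f,\varphi$ are 1-Lipschitz functions vanishing at $0$.*

*(a) Given $\Lambda$, the measure $N$ is a Poisson process with intensity $\Lambda$. Moreover, $\mathbb E\Lambda([0,1]^d)\le1$ and $\mathbb P(\Lambda\ne0)>0$.*

*(b) We have $\mathbb E\int 1\{x\in[0,1]^d\}|x-y|\,d\pi<\infty$. On the support of $\pi$,*

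$$f(x)-f(y)=\varphi(x)-\varphi(y)=|x-y|.$$

*(c) Almost surely, $I^\infty_\Lambda(x)\ge\kappa$ at every atom $x$ of $\Lambda$.*

*(d) For every $z\in\mathbb R^d$ and every measurable $h$ with values in $[0,1]$,*

$$\mathbb E\int_{B_1}h(T_xN)\big(f(x+z)-f(x)\big)N(dx)\ge0 .$$

*(e) For each $R>1$, an extension of the probability space carries $(N',\pi')$ such that $(\Lambda,N',\pi')$ has the law of $(\Lambda,N,\pi)$. Given $(\Lambda,N,\varphi)$, the measure $N'$ is obtained by redrawing each point of $N$ in $B_R$ independently from $\Lambda(\cdot\mid B_R)$. Furthermore,*

$$\int\big(|x-y|-\varphi(x)+\varphi(y)\big)\,d\pi'\le4R\,N(B_R). \tag{10}$$

*Proof.* **Step 1: a dual certificate.** Take a finite grid in the unit cube that contains $0$ and comes within $1/n$ of every point. By rounding the data, the minimax risk for laws and estimators on the grid is at least $M_n-1/n$. Multiply lengths by $L=n^{1/d}$ and masses by $n$.

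Consider the following game. The statistician assigns to each sample $\omega$ a measure $\hat\Lambda(\omega)$ of mass $n$ on the grid. Nature chooses such a measure $\Lambda_n$, together with a 1-Lipschitz function $f_\omega$ on the grid for each $\omega$, with $f_\omega(0)=0$. The payoff is

$$\mathbb E\int f_\omega\,d\big(\hat\Lambda(\omega)-\Lambda_n\big),$$

where $\omega$ consists of $n$ independent draws from $\Lambda_n/n$. Maximizing over the $f_\omega$ gives the risk of $\hat\Lambda$.

Both strategy sets are compact, the statistician's is convex, and the payoff is continuous and affine in $\hat\Lambda$. The minimax theorem thus gives a mixed strategy for Nature under which

$$\mathbb E\int f_n\,d(\hat\Lambda-\Lambda_n)\ge n(A-o(1))\quad\text{for every estimator }\hat\Lambda. \tag{11}$$

Here $f_n$ is $f_\omega$, extended to a 1-Lipschitz function on $\mathbb R^d$.

Let $N_n$ be the counting measure of the sample. By a fixed measurable rule, choose an optimal plan $\pi_n$ from $N_n$ to $\Lambda_n$ and a Kantorovich potential $\varphi_n$. Proposition 1 gives $\mathbb EW_1(N_n,\Lambda_n)\le n(A+o(1))$. Compare this with (11) for $\hat\Lambda=N_n$, and use (8). We obtain

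$$\mathbb E\,\mathcal C(\Lambda_n)=n(A+o(1)),\qquad \mathbb E\int\big(|x-y|-f_n(x)+f_n(y)\big)d\pi_n=o(n). \tag{12}$$

The same upper bound and (11) also give

$$\mathbb E\int f_n\,d(\hat\Lambda-N_n)\ge-o(n)\quad\text{for every estimator }\hat\Lambda. \tag{13}$$

**Step 2: the limit.** Move the origin to an independent uniform point of $[0,L]^d$, and subtract constants so that $f_n$ and $\varphi_n$ vanish there. The mean measures of $\Lambda_n$ and $N_n$ are then at most Lebesgue measure. Hence the tuples are tight, for vague convergence of measures and locally uniform convergence of functions.

Let $(\Lambda,N,\pi,f,\varphi)$ be a subsequential limit in law. It is stationary, because a fixed shift changes the law of the new origin by $o(1)$ in total variation.

The expected cost of $\pi_n$ is $O(n)$. For a bounded set $B$, the pairs with an endpoint in $B$ and with $|x-y|>t$ therefore have expected $\pi_n$-mass at most $C\,\mathrm{vol}(B)/t$. Thus $\pi$ has marginals $N$ and $\Lambda$. Property (b) follows from Fatou's lemma, (12) and the optimality of $\varphi_n$.

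For continuous $\psi\ge0$ with compact support, the conditional mean of $e^{-\int\psi\,dN_n}$ given $\Lambda_n$ is

$$\Big(1-\frac1n\int(1-e^{-\psi})\,d\Lambda_n\Big)^n .$$

Passing to the limit shows that $N$ is Poisson given $\Lambda$.

**Step 3: property (c), and $\Lambda\ne0$.** Corollary 2 and (12) give

$$\mathbb E\,\Lambda_n\{I^R_{\Lambda_n}<\kappa\}\le n\big(o(1)+CR^{1-d/2}\big). \tag{14}$$

Since balls are open, $(\Lambda,x)\mapsto I^R_\Lambda(x)$ is upper semicontinuous. It follows that $\Lambda\mapsto\Lambda\{x\in B_1:I^R_\Lambda(x)<\kappa\}$ is lower semicontinuous. Its expectation in the limit is therefore at most $CR^{1-d/2}$. Letting $R\to\infty$ and using stationarity proves (c).

Next, fix $R$ so that the right side of (14) is eventually below $n/2$. If $\Lambda_n(B(x,\kappa/2))>(2R/\kappa)^2$, then $I^R_{\Lambda_n}(x)<\kappa$. The restriction of $\Lambda_n$ to the remaining points thus has expected mass at least $n/2$, and its mass in every unit cube is bounded by a constant.

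So the closed unit cube at the new origin has $\Lambda_n$-mass at least $1/4$ with probability bounded away from zero. This event is closed, and hence $\mathbb P(\Lambda\ne0)>0$.

**Step 4: property (d).** First let $h$ be continuous, and suppose that $h(\eta)=0$ whenever $\eta(B_1)$ exceeds some constant. Then the measure $h(T_xN_n)N_n(dx)$ has bounded mass in every unit cube.

Apply (13) to the estimator that moves the fraction $h(T_xN_n)$ of the mass at each $x$ to the grid point nearest $x+z$. Rounding contributes $o(n)$, and so do the points within a bounded distance of the boundary. Hence, for continuous $\psi\ge0$ with compact support,

$$\mathbb E\int\psi(x)\,h(T_xN_n)\big(f_n(x+z)-f_n(x)\big)N_n(dx)\ge-o(1).$$

The integral is a bounded continuous function of $(N_n,f_n)$, so the inequality passes to the limit.

Dominated convergence removes the cutoff on $h$ and replaces $\psi$ by $1_{B_1}$. The left side of (d) is the integral of $h$ against a finite signed measure on a Polish space. This integral is nonnegative for all continuous $h$ with values in $[0,1]$, and hence for all such measurable $h$.

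**Step 5: property (e).** Redraw the points of $N_n$ in $B_R$ to get $N'_n$, and let $\pi'_n$ be the plan selected for $(N_n',\Lambda_n)$. Redrawing preserves the conditional law of the sample. The left side of (10), at stage $n$, equals

$$W_1(N_n',\Lambda_n)-\int\varphi_n\,d(N_n'-\Lambda_n)\le2W_1(N_n,N_n')\le4R\,N_n(B_R).$$

Pass to a joint limit along a further subsequence. By stationarity, neither $\Lambda$ nor $N$ charges $\partial B_R$. Also $N(B_R)=0$ whenever $\Lambda(B_R)=0$. The redrawing kernel is therefore almost surely continuous at the limit. Inequality (10) persists because its integrand is continuous and nonnegative. ∎

Let $\mathcal I$ be the invariant $\sigma$-field of the tuple, and put

$$\rho=\mathbb E\big[\Lambda([0,1]^d)\mid\mathcal I\big],\qquad v=\mathbb E\Big[\int_{[0,1]^d}\nabla\varphi\ \Big|\ \mathcal I\Big].$$

Then $\rho>0$ almost surely on $\{\Lambda\ne0\}$. The next lemma says that the transport cannot all run in one direction. It uses a flux argument of the kind found in [11].

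**Lemma 3.** *Given $(\Lambda,\mathcal I)$, the measure $N$ is Poisson with intensity $\Lambda$. Moreover, $|v|<1$ almost surely on $\{\Lambda\neq0\}$.*

*Proof.* Let $g$ be bounded and measurable, and let $\psi\ge0$ be continuous with compact support. Put

$$Y=g(\Lambda)\Big(e^{-\int\psi\,dN}-\mathbb E\big[e^{-\int\psi\,dN}\mid\Lambda\big]\Big).$$

By (a), translates of $Y$ that are sufficiently far apart are uncorrelated. The mean ergodic theorem gives $\mathbb E[Y\mid\mathcal I]=0$, which proves the first claim.

Now condition on $\mathcal I$. This preserves stationarity and (b). Suppose that $\rho>0$ and $|v|=1$. Since $|\nabla\varphi|\le1$, we get $\varphi(x)=v\cdot x$. By (b), $x-y$ is then a nonnegative multiple of $v$ on the support of $\pi$.

Let $Q$ be a unit cube in $v^\perp$, and define

$$Z_t=Q+[0,t)v,\qquad J(t)=\pi\{x\in Q+\mathbb Rv,\ y\cdot v<t\le x\cdot v\}.$$

By stationarity, $\mathbb EJ(t)$ equals the transport cost per unit volume, which is finite. Also $(N-\Lambda)(Z_t)=J(0)-J(t)$. Hence $\mathbb E|(N-\Lambda)(Z_t)|$ is bounded in $t$.

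On the other hand, $\Lambda(Z_t)\to\infty$ with positive probability, by the ergodic theorem along $v$. Since $N(Z_t)$ is conditionally Poisson, Fatou's lemma gives $\mathbb E|(N-\Lambda)(Z_t)|\to\infty$. This is a contradiction. ∎

By the multivariate ergodic theorem [13], almost surely as $t\to\infty$,

$$t^{-d}\Lambda(t\,\cdot)\to\rho\,\mathrm{Leb},\qquad t^{-d}N(t\,\cdot)\to\rho\,\mathrm{Leb},\qquad \varphi(tx)/t\to v\cdot x . \tag{15}$$

The first two limits are vague. The third is locally uniform, by the theorem applied to $\nabla\varphi$ and the Arzelà–Ascoli theorem.

A *$\theta$-cone* is a set $x+\{z:\mathrm{dist}(z,\mathbb Ru)\le\theta|z|\}$ with $x\in B_1$ and $|u|=1$. We call the redraw in (e) *$\theta$-narrow* if all the redrawn points fall in $B_1$ and $\pi'$ sends all their mass into one $\theta$-cone.

**Lemma 4.** *Let $\Omega_1\subset\{\Lambda\ne0\}$ be an event of positive probability determined by $\Lambda$. There are $\delta,\theta,R_0>0$ and an event $\Omega_2\subset\Omega_1$ of positive probability, determined by $(\Lambda,N,\varphi)$, with the following properties on $\Omega_2$ for every $R\ge R_0$.*

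*(i) Both $N(B_R)$ and $\Lambda(B_R)$ lie between $\delta|B_R|/2$ and $2|B_R|/\delta$.*

*(ii) Almost surely, the redraw in $B_R$ is not $\theta$-narrow.*

*Proof.* By Lemma 3, there is $\delta\in(0,1/2)$ such that $\delta\le\rho\le1/\delta$ and $|v|\le1-2\delta$ on a part of $\Omega_1$ of positive probability.

For large $R$, intersect a $\theta$-cone with $B_{8R/\delta}$ and rescale by $1/R$. The result lies in one of finitely many fixed closed tubes of radius $C\theta/\delta$ and length $16/\delta$. Choose $\theta$ so that these tubes have volume less than $|B_1|/5$.

By (15), the following bounds hold on that part of $\Omega_1$ for all $R$ beyond some finite random radius:

- $N(B_R)$ and $\Lambda(B_R)$ lie between $\rho|B_R|/2$ and $2\rho|B_R|$;
- $|\varphi(y)|\le(1-\delta)|y|-2$ whenever $|y|\ge R$;
- every $\theta$-cone has $\Lambda$-mass less than $\rho|B_R|/4$ inside $B_{8R/\delta}$.

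Define $\Omega_2$ by also requiring this radius to be at most $R_0$, for a large constant $R_0>1$. Then (i) holds.

For $x\in B_1$ and $|y|\ge8R/\delta$, the integrand in (10) is at least $\delta|y|\ge8R$. So $\pi'$ sends mass at most $N(B_R)/2$ from $B_1$ to the complement of $B_{8R/\delta}$. A $\theta$-narrow redraw would therefore send mass at least $N(B_R)/2\ge\rho|B_R|/4$ into the part of one cone inside $B_{8R/\delta}$. This is impossible, since the second marginal of $\pi'$ is $\Lambda$. ∎

*Proof of Theorem 2.* For a point $x$ of $N$, let $\Theta(x)$ be the set of directions $(y-x)/|y-x|$, where $y\ne x$ ranges over the support of $\pi(\{x\}\times\cdot)$. Let $w(x)\in[0,2]$ be the diameter of $\Theta(x)$, with $w(x)=0$ if $\Theta(x)$ is empty. If $N(\{x\})>\Lambda(\{x\})$, then $\Theta(x)$ is nonempty.

For a target $y$ with direction $u$, property (b) gives

$$f(x+z)-f(x)\le|x+z-y|-|x-y|=-u\cdot z+o(|z|).$$

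Let $V$ be uniform on the unit sphere. For any $u,u'\in\Theta(x)$,

$$\limsup_{\varepsilon\downarrow0}\frac{\mathbb E_Vf(x+\varepsilon V)-f(x)}{\varepsilon}\le\mathbb E_V\min(-u\cdot V,-u'\cdot V)=-c_d|u-u'|,$$

where $c_d>0$. At every point, the difference quotient is bounded by $1$ in absolute value.

Average (d) over $z=\varepsilon V$, divide by $\varepsilon$, and apply the reverse Fatou lemma. Since $w\le2$, we obtain

$$\mathbb E\int_{B_1}h(T_xN)\,w(x)\,N(dx)\le C\,\mathbb E\int_{B_1}h(T_xN)\,1\{N(\{x\})\le\Lambda(\{x\})\}\,N(dx) \tag{16}$$

for all measurable $h$ with values in $[0,1]$. We distinguish two cases.

**Case 1: almost surely $\Lambda$ has no atoms.** Take $h=1$ in (16). The right side vanishes, so by stationarity $w=0$ at every point of $N$. Each point thus sends all its mass into one line through it. That line has positive $\Lambda$-mass, and we call such lines *charged*.

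Since $\Lambda$ has no atoms, there are only countably many charged lines, and their crossing points form a $\Lambda$-null set. Hence, almost surely, each point of $N$ lies on exactly one charged line and sends all its mass into that line. By (e), the same is true of $(N',\pi')$.

Since $N\neq0$ with positive probability, stationarity shows that the event

$$\Omega_1=\{\Lambda(\ell\cap B_1)>0\text{ for some line }\ell\}$$

has positive probability. Apply Lemma 4, and take $R=R_0$. On $\Omega_2$, with positive conditional probability, all the redrawn points fall in $\ell\cap B_1$. Their mass is then sent into $\ell$, so the redraw is $\theta$-narrow. This contradicts Lemma 4(ii).

**Case 2: $\Lambda$ has atoms with positive probability.** For an integer $k$, let $r_j=2^jk^{9/20}$. Let $h_k(T_xN)$ be the indicator of the event

$$N(\{x\})\ge k\quad\text{and}\quad N\big(B(x,r_j)\setminus\{x\}\big)\ge r_j^{5/2}\ \text{ for all }j\ge0 .$$

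We estimate both sides of (16) for $h=h_k$.

Only points with $\Lambda(\{x\})\ge k$ contribute to the right side. If such a point satisfied $\Lambda(B(x,r_j))\ge r_j^{5/2}/8$ for all $j$, we would have

$$I^\infty_\Lambda(x)\le\frac{r_0}{\sqrt k}+\sqrt8\sum_{j\ge0}r_j^{-1/4}=O(k^{-1/20}).$$

For large $k$, property (c) excludes this. So some $j$, determined by $\Lambda$ and $x$, satisfies $\Lambda(B(x,r_j))<r_j^{5/2}/8$.

A Poisson variable with mean at most $m/8$ reaches $m$ with probability at most $(e/8)^m\le e^{-m}$. Since $r_j^{5/2}\ge k^{9/8}$, the conditional contribution of $x$ given $\Lambda$ is at most $\Lambda(\{x\})\exp(-k^{9/8})$. Summing over the atoms in $B_1$ and using (a), inequality (16) becomes

$$\mathbb E\int_{B_1}h_k(T_xN)\,w(x)\,N(dx)\le C\exp(-k^{9/8}). \tag{17}$$

For a lower bound, choose $\eta>0$ so that the event $\Omega_1$, that $B_1$ contains an atom of mass at least $\eta$, has positive probability. On $\Omega_1$, let $x$ be the lexicographically first such atom. Apply Lemma 4, take $R$ large, and put $k=\lfloor\delta|B_R|/2\rfloor$. Constants below may depend on $\eta$ and $\delta$, but not on $R$.

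On $\Omega_2$, Lemma 4(i) shows that all the redrawn points land on $x$ with conditional probability

$$\Big(\frac{\Lambda(\{x\})}{\Lambda(B_R)}\Big)^{N(B_R)}\ge\exp(-Ck\log k).$$

Suppose that they do. Then $N'(\{x\})\ge k$. Since $d\ge3$, we have $r_0\ge cR^{27/20}$. For large $R$ and every $j\ge0$, it follows that

$$N'\big(B(x,r_j)\setminus\{x\}\big)\ge N(B_{r_j-1})-N(B_R)\ge c\,r_j^d\ge r_j^{5/2}.$$

Hence $h_k(T_xN')=1$. Moreover, the directions in which $\pi'$ ships mass from $x$ have diameter greater than $\theta$, since otherwise the redraw would be $\theta$-narrow.

As $(\Lambda,N',\pi')$ has the law of $(\Lambda,N,\pi)$, the left side of (17) is at least

$$\theta\,\mathbb P(\Omega_2)\exp(-Ck\log k).$$

This contradicts (17) when $R$ is large.

Both cases are impossible, so no subsequence satisfies $n^{1/d}M_n\to A$. Since $M_n\le E_n$ and $n^{1/d}E_n\to A$, we conclude that $\limsup_n M_n/E_n<1$. ∎
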